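# Layerwise and Dimensionwise Adaptivity Exposes a Client in Θ(log log n) Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), privacy often rests on averaging: secure aggregation discloses only the mean of $n$ updates. In FED-LAMB, each client divides its gradient by the root of a shared second moment and then normalizes every layer. We ask how long the average hides a client from someone who can influence that second moment. In a random model of wide layers, with exact gradients and a small learning rate, $O(\log\log n)$ rounds suffice to recover the direction of one client's layer gradient with error $O(n^{-1/2})$. The attacker can be the server, or a single client facing an honest server. No model weights are crafted. For very wide layers, we prove a matching lower bound against all attackers that tolerate inverse polynomial errors in their observations. If the second moment can be changed by large factors, one round succeeds with probability $\Omega(1/\log n)$, even with stochastic gradients.

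## 1 Introduction

Federated Learning [McMahan et al., 2017] lets $n$ clients solve

$$\min_\theta\ \frac1n\sum_{i=1}^n f_i(\theta)\tag{1}$$

while keeping their data. A single gradient can reveal the examples behind it [Zhu et al., 2019], so updates are often combined by secure aggregation [Bonawitz et al., 2017]. One then expects a client to be safer when $n$ is larger.

FED-LAMB [Anonymous; Karimi et al., 2021] is adaptive in two ways. Its dimensionwise step uses a second moment $\hat v$ shared by all clients. Its layerwise step divides by a norm that each client computes privately. A client's weight in the average therefore depends both on its data and on $\hat v$. We ask: **how many rounds does it take to isolate one client by acting on $\hat v$ alone?**

Our results are the following.

- **An attack in $O(\log\log n)$ rounds.** The attacker removes the common direction from the last aggregate, squares the remainder, and uses it to perturb $\hat v$. One client can do this through its own second moment message.
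- **A matching lower bound.** For very wide layers and worst-case observation errors of size $n^{-A}$, every attacker needs $\Omega(\log\log n)$ rounds, whatever its computing power.
- **A one-round attack.** A large change of $\hat v$ removes the need for exact gradients, full participation and small learning rates.

We first review the related work.

**Attacks on secure aggregation.** The closest work is Lam et al. [2021], who separate nearly constant client updates using varying participation and side information about it. Other attacks send different models to different clients [Pasquini et al., 2022], insert fake clients [Boenisch et al., 2023], or craft the weights or architecture [Fowl et al., 2022, Wen et al., 2022]. A further line extracts training examples from aggregates of particular architectures [Kariyappa et al., 2023, Marchand et al., 2023, Shrikanth et al., 2026]. We know of no earlier attack that isolates a client through a shared preconditioner.

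**Tensor methods and query lower bounds.** Our attack simulates a tensor power iteration, whose doubly exponential convergence is well known [Hyvärinen, 1999, Anandkumar et al., 2014]. Separating a sum of nonlinear terms through its derivatives appears in Dreesen et al. [2015]. Our lower bound lets the oracle choose its errors, as in statistical queries [Kearns, 1998], and then counts polynomial degrees. The one-round attack uses the heavy-tailed weights of precision sampling [Andoni et al., 2011].

## 2 Layerwise and Dimensionwise Probing

**Notations:** The model has $\mathsf L$ layers, and the attacked layer has dimension $p$. Products, quotients, powers, minima and inequalities between vectors are coordinatewise. We write $\mathbf 1$ for the all-ones vector and $e_j$ for a basis vector. Unmarked norms are Euclidean norms or the associated operator norms.

### 2.1 FED-LAMB and Secure Aggregation

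We follow the listing of Karimi et al. [2021] with zero weight decay, as in their analysis. In round $r$, each client starts from $\theta=\bar\theta_{r-1}$ and $v=\hat v_{r-1}$. It keeps its momentum $m$, which is initially zero. It then repeats $T$ times, with $g$ its current gradient,

$$m\leftarrow\beta_1m+(1-\beta_1)g,\qquad v\leftarrow\beta_2v+(1-\beta_2)g^2,\qquad \psi=m/\sqrt{\hat v_{r-1}},$$

$$\theta^\ell\leftarrow\theta^\ell-\alpha\,\phi(\|\theta^\ell\|)\,\psi^\ell/\|\psi^\ell\|\quad\text{for every layer }\ell.$$

The server receives only the averages of $\theta$ and $v$. It broadcasts the first as $\bar\theta_r$, and the maximum of the second and $\hat v_{r-1}$ as $\hat v_r$.

Let $\theta^\circ$ be the model when the attack starts. In the attacked layer, let $v^\circ>0$ be the current second moment and let $g_i\ne0$ be the gradient of $f_i$ at $\theta^\circ$. Put

$$z_i=g_i/\sqrt{v^\circ},\qquad u_i=z_i/\|z_i\|.$$

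Since $v^\circ$ is public, $u_i$ determines the direction of $g_i$. If $\hat v$ is proportional to $v^\circ/w$ and the gradients do not move, the normalized updates add up to $\sqrt w\,F(w)$, where

$$F(w)=\sum_{i=1}^n\frac{u_i}{\sqrt{\langle w,u_i^2\rangle}}.\tag{2}$$

A **$\delta$-oracle** answers a query $w$ with any $\hat F(w)$ such that $\|\hat F(w)-F(w)\|\le\delta$. Lemma 1 below shows that a run of FED-LAMB provides such an oracle.

### 2.2 Isolating a Client by Repeated Squaring

**Algorithm 1** Isolation attack

1. **Input:** accuracy $\delta$ and an integer $k$. Set $\eta=\sqrt\delta$. Replace the first coordinate of every answer by zero.
2. Query $\mathbf 1$. Set $\hat u=\hat F(\mathbf 1)/n$, and let $\hat P$ be the projector orthogonal to $\hat u$. Set $h_0=e_1$.
3. **for** $t=0$ to $k$ **do**
4. &emsp;Query $\mathbf 1+\eta h_t$. Let $y_t$ be the unit vector along $-\hat P\hat F(\mathbf 1+\eta h_t)$.
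5. &emsp;Set $h_{t+1}=\min(p\,y_t^2/n^2,\mathbf 1)$.
6. **end for**
7. **Output:** $\hat u+\sqrt{(1-\|\hat u\|^2)_+}\;y_k$.

Suppose that client $i$ enters $y_t$ with coefficient $c_i$. Then $y_t^2$ correlates with $u_i^2$ in proportion to $c_i^2$. The client measures this correlation itself when it computes its normalizer. Each query thus squares the coefficients, and the largest one takes over.

## 3 On The Privacy of FED-LAMB

### 3.1 Finite Time Analysis of the Attack

The first two assumptions serve only to realize the oracle.

**H1.** *(Smoothness and exact gradients) Each $\nabla f_i$ is $\Lambda$-Lipschitz. All clients take part in every round and compute exact gradients.*

**H2.** *(Bounded scale) The function $\phi$ is public and Lipschitz, with $0<\phi_m\le\phi\le\phi_M$.*

The third describes clients that share a signal and differ by independent noise.

**H3.** *(Heterogeneity) Each $z_i$ is a positive multiple of*

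$$x_i=\mu+\xi_i+\sqrt{\gamma p}\,Z_i\,e_1.$$

*The vector $\mu$ is deterministic, with $\mu_1=0$ and $\|\mu\|_\infty\le1$. We have $\xi_{i1}=0$. The other $\xi_{ij}$ are independent copies of a fixed symmetric sub-Gaussian variable with variance $1$ and fourth moment $m_4>1$. The $Z_i$ are independent standard Gaussians, independent of the $\xi_i$. For a constant $B$,*

$$n^4\le p\le n^B,\qquad n^{-B}\le\gamma\le n^{-2}.$$

Gaussian entries and $\gamma=1/p$ give the isotropic model $x_i\sim\mathcal N(\mu,I)$. In the first round $v^\circ$ is a multiple of $\mathbf 1$, so H3 is then an assumption on the gradients themselves. Constants may depend on $B$ and on the law of the entries. Limits are taken as $n\to\infty$.

**Theorem 1.** *Assume H3 and $\delta\le\gamma^2n^{-8}$. For some $k=O(\log\log n)$, the following holds with probability $1-o(1)$. Against every $\delta$-oracle, the output of Algorithm 1 is within $O(n^{-1/2})$ of $u_I$, where $I$ maximizes $|Z_i|$.*

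The lower bound permits much larger perturbations. It also gives the attacker the aggregated second moment exactly.

**Theorem 2.** *Fix $A\ge1$. Assume H3 with Gaussian entries, $z_i=x_i$ and $p\ge n^{2A+8}$. Consider a randomized attacker that knows $\mu$, $\gamma$ and $\sum_iz_i^2$, and makes at most*

$$\frac{\log\log n}{2\log(10A+22)}$$

*adaptive queries in $[1,n]^p$. There is an $n^{-A}$-oracle against which, with probability $1-o(1)$, its output is at distance at least $1/2$ from every $u_i$.*

Both theorems apply when, for example, $\gamma=n^{-2}$, $A\ge12$ and $p\ge n^{2A+8}$. In that regime the optimal number of queries is $\Theta(\log\log n)$.

### 3.2 Important Intermediary Lemmas

All proofs are in the Appendix. The first lemma connects the oracle to training, including momentum, local steps and a moving model.

**Lemma 1.** *Assume H1–H2 and $\eta\le1$. Any $k$ adaptive queries in $[1,1+\eta]^p$ can be answered with error $C_0\alpha$, provided $C_0\alpha\le1$, in either of two ways.*

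*(i) The server does so in $k$ rounds. It broadcasts the true averaged models and a nondecreasing sequence of second moments between $v^\circ$ and $(1+\eta)^kv^\circ$.*

*(ii) One additional client does so in $2k+1$ rounds, with an honest server. It returns each model unchanged and sends nonnegative second moments.*

*The constant $C_0$ is polynomial in $n,k,T,\mathsf L,\Lambda$, $(1-\beta_1)^{-1}$, $\phi_M$, $\phi_m^{-1}$, the Lipschitz constant of $\phi$, $\max_i\|g_i\|^{\pm1}$ and $\max_j(v_j^\circ)^{\pm1}$.*

The next lemma shows that a query squares the coefficients. Let $\Xi$ and $Q$ have columns $\xi_i$ and $u_i^2$. Let $U$ have columns $u_i$, with its first row replaced by zero. Let $P$ be the projector orthogonal to $U\mathbf 1$. Put

$$\Pi=I_n-\mathbf 1\mathbf 1^\top/n,\qquad N^2=p+\|\mu\|^2,\qquad \kappa=(m_4-1)p^2/N^4,\qquad \varepsilon=n^{-3/2}\log^2n.$$

Since $p\le N^2\le2p$, the number $\kappa$ lies between two positive constants.

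**Lemma 2.** *Assume H3. With probability $1-o(1)$, we have $\|U\mathbf 1\|\ge1$, and for all $i$ and all $j>1$,*

$$\big|N/\|x_i\|-1\big|\le Cn^{-2}\log n,\qquad \xi_{ij}^2+Z_i^2\le C\log n,\qquad u_{ij}^2\le C(\log n)/p.$$

*On the same event, uniformly over unit vectors $c\perp\mathbf 1$, we have $\|\Xi c\|=(1+o(1))\sqrt p$ and*

$$\|Uc-\Xi c/N\|+\|PUc-\Xi c/N\|\le C\varepsilon/\log n,\tag{3}$$

$$\big\|p\,\Pi Q^\top(\Xi c/N)^2-\kappa\,\Pi c^2\big\|_\infty\le C\varepsilon.\tag{4}$$

Repeated squaring then isolates one coefficient.

**Lemma 3.** *Let $b_0,b_1,\ldots\in\mathbb R^n$ have $I$-th entry equal to $1$. Put $\tau_t=\|b_t\|^2/n$ and $\rho_t=\max_{i\ne I}|b_{t,i}|$. Suppose that $b_{t+1}$ is proportional to*

$$b_t^2-\tau_t\mathbf 1+\Delta_t,\qquad\text{with }\|\Delta_t\|_\infty\le\tau_t/\log n.$$

*Suppose also that $\tau_0=O(\log^{-2}n)$ and $1-\rho_0=\Omega(\log^{-2}n)$. For large $n$, there is $k=O(\log\log n)$, depending only on $n$ and these constants, with $\rho_k\le30/n$. For every $t\le k$, the $I$-th entry of the displayed vector is at least $1/2$.*

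The lower bound rests on a converse: polynomials of low degree cannot isolate a client. Let $E_D$ be the orthogonal projector of $\mathbb R^n$ onto $\{(G(Z_i))_{i\le n}:\deg G\le D\}$.

**Lemma 4.** *With probability $1-o(1)$, $(E_D)_{ii}\le n^{-1/2}$ for all $i$ and all $D\le\sqrt{\log n}$.*

### 3.3 Comparison with Gradient Disaggregation and Local-AMS

Theorem 1 and Lemma 1 immediately give the following statement.

**Corollary 1.** *Assume H1–H3, and that the quantities determining $C_0$ are at most polynomial in $n$. There is a constant $A'$ such that, if $\alpha\le n^{-A'}$, the server or one additional client recovers some $u_i$ within $O(n^{-1/2})$ in $O(\log\log n)$ rounds, with probability $1-o(1)$.*

The analysis of FED-LAMB prescribes $\alpha$ of order $R^{-1/2}$ for $R$ rounds. This meets the condition once $R$ is polynomially large.

**Gradient disaggregation in Lam et al. [2021]:** That attack recovers all clients by inverting a participation matrix of rank $n$. It therefore needs at least $n$ rounds and fails under full participation. Corollary 1 recovers one client under full participation, without side information or control of the server.

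**Local-AMS in Chen et al. [2020]:** This method has no layerwise step. For fixed gradients, its aggregates depend only on $\sum_iz_i$ and $\sum_iz_i^2$, however $\hat v$ is chosen. In the Gaussian model, the last step of Appendix A.3 shows that these sums do not locate any $u_i$ within $1/2$. Similarly, if clients normalize before dividing by $\sqrt{\hat v}$, changing $\hat v$ only rescales one fixed sum. The attack needs both kinds of adaptivity, in the order used by FED-LAMB.

**Detection:** All clients receive the same, correctly averaged model, so consistency checks on the model pass. Verifying the aggregation of $v$ would stop the server's attack. It would not stop the client's attack, in which the aggregation is performed correctly.

**Scope:** The attacker neither chooses the exposed client nor learns its name. Theorem 2 concerns worst-case oracle errors, whereas the errors of a real run may carry information. It also does not cover the isotropic model at the accuracy required by Theorem 1.

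## 4 Stochastic Gradients and Partial Participation

We now consider a single round with $T=1$, any learning rate and any $n\ge2$ participants. In the attacked layer, write the updated momentum of client $i$ as $m_i=(m_{i1},m_i')$, and put $\varrho_i=|m_{i1}|/\|m_i'\|$. Probabilities are conditional on the past and on the set of participants.

**H4.** *(Small coordinate) The $m_i$ are independent, with $m_i'\ne0$. There are $a,s>0$ such that $at\le\mathbb P(\varrho_i\le st)\le t$ for all $i$ and $t\in(0,1]$.*

Standard Gaussian vectors satisfy H4 with constant $a$ and with $s$ of order $p^{-1/2}$. H4 places no restriction on the dependence among the entries of $m_i'$.

**Theorem 3.** *Assume H4 and $\phi>0$. Let $\omega\in(0,1)$, $H=4n(1+\log4n)$ and $K\ge2H/(s\omega)$. Let the server broadcast a multiple of $(1,K^2,\ldots,K^2)$ as the second moment. With probability at least*

$$\frac{a\omega}{16(1+\log 4n)},$$

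*the vector $\bar\theta_{r-1}^\ell-\bar\theta_r^\ell$, without its first coordinate, is within angle $\arcsin\omega$ of some $m_i'$. If each $m_i$ has the same law as $-m_i$, one can take $H=6n$, and the probability is at least $a\omega/24$.*

In the symmetric case, the guarantee does not deteriorate with the number of clients.

## 5 Conclusion

Normalizing after a shared preconditioner lets anyone who influences that preconditioner reweight the clients. In our model, the averages expose a client after $O(\log\log n)$ rounds, and this order is optimal in the setting of Theorem 2. The results are theoretical, and we have not tested the attacks on trained networks. Positive weight decay and a matching lower bound for narrower layers remain open.

## References

A. Anandkumar, R. Ge, D. Hsu, S. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.

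A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

Anonymous. Layerwise and dimensionwise local adaptive method. Manuscript.

F. Boenisch et al. Reconstructing individual data points in federated learning hardened with differential privacy and secure aggregation. *arXiv:2301.04017*, 2023.

K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.

X. Chen, X. Li, and P. Li. Toward communication efficient adaptive gradient method. *FODS*, 2020.

P. Dreesen, M. Ishteva, and J. Schoukens. Decoupling multivariate polynomials using first-order information and tensor decompositions. *SIAM J. Matrix Anal. Appl.*, 2015.

L. Fowl et al. Robbing the Fed: Directly obtaining private data in federated learning with modified models. *ICLR*, 2022.

A. Hyvärinen. Fast and robust fixed-point algorithms for independent component analysis. *IEEE Trans. Neural Networks*, 1999.

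S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

B. Karimi, P. Li, and X. Li. Layer-wise and dimension-wise locally adaptive federated learning. *arXiv:2110.00532*, 2021.

S. Kariyappa et al. Cocktail party attack: Breaking aggregation-based privacy in federated learning using independent component analysis. *ICML*, 2023.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

M. Lam, G.-Y. Wei, D. Brooks, V. J. Reddi, and M. Mitzenmacher. Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix. *ICML*, 2021.

T. Marchand et al. SRATTA: Sample re-attribution attack of secure aggregation in federated learning. *arXiv:2306.07644*, 2023.

B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

D. Pasquini, D. Francati, and G. Ateniese. Eluding secure aggregation in federated learning via model inconsistency. *CCS*, 2022.

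O. Shrikanth et al. Stealing exact training data from other clients during federated learning. *arXiv:2611.24689*, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. Wen et al. Fishing for user data in large-batch federated learning via gradient magnification. *ICML*, 2022.

Y. You et al. Large batch optimization for deep learning: Training BERT in 76 minutes. *arXiv:1904.00962*, 2019.

L. Zhu, Z. Liu, and S. Han. Deep leakage from gradients. *NeurIPS*, 2019.

## A Theoretical Analysis

We use four standard facts. The first three are in Vershynin [2018], and the last is in Janson [1997].

- **(F1)** An average of $p$ independent variables of sub-exponential norm at most $\sigma$ deviates from its mean by more than $\sigma t$ with probability at most $2\exp(-p\min(t^2,t)/C)$.
- **(F2)** If $\Xi$ has $p\ge n$ independent centered isotropic sub-Gaussian rows in $\mathbb R^n$, then $\|\Xi^\top\Xi/p-I_n\|\le C\sqrt{n/p}$ with probability at least $1-2e^{-n}$.
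- **(F3)** There is a set of at most $9^n$ unit vectors over which $\max|c^\top Gc|\ge\|G\|/2$ for every symmetric $n\times n$ matrix $G$.
- **(F4)** If $G$ is a polynomial of degree $D$ in a standard Gaussian and $q\ge2$, then $\|G\|_{L^q}\le(q-1)^{D/2}\|G\|_{L^2}$.

Our matrix $\Xi$ has $p-1$ nonzero rows. The resulting $O(1/p)$ corrections are absorbed below.

### A.1 Intermediary Lemmas

**Proof of Lemma 1.** In this proof, $O(\cdot)$ hides polynomials in the listed quantities.

*One round gives one answer.* The layerwise step, which is that of LAMB [You et al., 2019], moves the model by at most $\alpha\phi_M\sqrt{\mathsf L}$. Consider any local step during the attack. The gradient used $j$ steps earlier was evaluated within $\alpha\phi_M\sqrt{\mathsf L}\,(j+(2k+3)T)$ of $\theta^\circ$.

The momentum is a positive multiple of a convex combination of past gradients, with mean lag at most $\beta_1/(1-\beta_1)$. By H1, its attacked layer is a positive multiple of $g_i+O(\alpha)$. By H2, $\phi$ changes by $O(\alpha)$ within a round.

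Now use $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$. If $\hat v$ is proportional to $v^\circ/w$ up to relative error $O(\alpha)$, the displacements of the $n$ honest clients add up to

$$-\alpha T\phi(\|\bar\theta^\ell_{r-1}\|)\,\sqrt w\,\big(F(w)+O(\alpha)\big).$$

This sum can be read from two consecutive models, and all the prefactors are known.

*The server.* For the $t$-th query define $V_t=\chi(1+\eta)^tv^\circ/w_t$. Then

$$\chi(1+\eta)^{t-1}v^\circ\le V_t\le\chi(1+\eta)^tv^\circ,$$

so these vectors are nondecreasing. The server broadcasts them with $\chi=1$.

*The client.* Put $\beta=\beta_2^T$. The honest second moments of round $r$ add up to $n\beta\hat v_{r-1}+(1-\beta)S_r$, where $S_r\ge0$ and $S_r=\sum_ig_i^2+O(\alpha)$.

In its first round the attacker sends $(n+1-n\beta)v^\circ$. The next broadcast is then $v^\circ+(1-\beta)S/(n+1)$, where $S$ is that round's value of $S_r$. This reveals $S$. Choose $\chi\ge1$ so that $\chi v^\circ$ dominates both this broadcast and $S/n$.

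To install the target $V_t$, the attacker sends

$$(n+1)V_t-n\beta\hat v_{r-1}-(1-\beta)S.$$

The average is then $V_t+O(\alpha)$. The targets are nondecreasing and the maximum is $1$-Lipschitz in the supremum norm, so $\hat v_r=V_t+O(\alpha)$ by induction. The message is at least $V_t-O(\alpha)$, and is therefore nonnegative when $C_0\alpha\le1$.

Each query takes one round to install. It takes a second round to read, during which the attacker keeps the same target. In the other layers it can send zero second moments. ∎

**Proof of Lemma 2.** Put $d_i=N/\|x_i\|$ and $X=\mu\mathbf 1^\top+\Xi$, so that $U=X\operatorname{diag}(d)/N$. Sub-Gaussian tail bounds, (F1) and (F2) give, with probability $1-o(1)$,

$$\xi_{ij}^2+Z_i^2\le C\log n,\qquad \|\Xi^\top\mu\|\le C\sqrt n\,\|\mu\|,\qquad \|\Xi^\top\Xi/p-I_n\|\le Cn^{-3/2},$$

$$|d_i-1|\le C\big(\sqrt{(\log n)/p}+\gamma\log n\big)\le Cn^{-2}\log n.$$

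The bounds on $u_{ij}^2$ and $\|\Xi c\|$ follow.

*Proof of (3).* Since $\|X\|\le C\sqrt{np}$,

$$\|Uc-\Xi c/N\|=\|X((d-\mathbf 1)c)\|/N\le Cn^{-3/2}\log n.$$

It remains to bound the component of $\Xi c/N$ along $NU\mathbf 1=Xd=(\sum_id_i)\mu+\Xi d$. We have $\|\Xi d\|=(1+o(1))\sqrt{np}$ and $|\langle\mu,\Xi d\rangle|\le Cn\|\mu\|$. The two summands of $Xd$ are thus asymptotically orthogonal, and

$$\|Xd\|\ge(n\|\mu\|+\sqrt{np})/2.$$

In particular $\|U\mathbf 1\|\ge1$. Since $\langle c,d\rangle=\langle c,d-\mathbf 1\rangle$,

$$|\langle\Xi c,Xd\rangle|\le Cn^{3/2}\|\mu\|+p|\langle c,d\rangle|+Cp/n\le C(n^{3/2}\|\mu\|+p/n).$$

Dividing by $N\|Xd\|$ gives $O(n^{-3/2})$, which proves (3).

*Proof of (4).* Put $a_{ij}=x_{ij}^2-1-\mu_j^2$ for $j>1$. Independence and symmetry give

$$\mathbb E\big[a_{ij}(\Xi c)_j^2\big]=(m_4-1)c_i^2.$$

Truncate $a_{ij}$ at $\pm C\log n$, with $C$ large. With probability $1-o(1)$, no entry changes. By Cauchy–Schwarz, the expectation changes by at most $n^{-2}$. For a fixed unit $c$, the truncated summands have sub-exponential norm $O(\log n)$.

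Apply (F1) with $t=C'\sqrt{n/p}$ and $C'$ large. A union bound over $i$ and over the set in (F3) shows that, for all $i$ and all unit $c$,

$$\frac1p\sum_{j>1}x_{ij}^2(\Xi c)_j^2=\frac1p\sum_{j>1}(1+\mu_j^2)(\Xi c)_j^2+(m_4-1)c_i^2+O(n^{-3/2}\log n).$$

Multiplying by $p^2d_i^2/N^4$ gives the $i$-th entry of $pQ^\top(\Xi c/N)^2$. Replacing $d_i$ by $1$ costs $O(\varepsilon)$. The first term on the right then does not depend on $i$, so $\Pi$ removes it. ∎

**Proof of Lemma 3.** Drop the index $t$ and use primes for the next step. Put $\zeta=1/\log n$. Suppose that $\rho\le1$ and $\tau\le1/4$. The $I$-th entry of the displayed vector is at least $1-\tau-\zeta\tau\ge1/2$. The other entries lie in $[-2\tau,\ \rho^2-\tau+\zeta\tau]$. Since

$$\rho^2-\tau+\zeta\tau-\rho^2(1-\tau-\zeta\tau)\le2\zeta\tau,$$

we obtain

$$\rho'\le\max(\rho^2+4\zeta\tau,\ 4\tau).\tag{5}$$

The mean square of $b^2-\tau\mathbf 1$ is at most $\tau$. Hence $\sqrt{\tau'}\le(\sqrt\tau+\tau)/(1-2\tau)$, so $\tau'\le\tau(1+C\sqrt\tau)$. Thus $\tau=O(\log^{-2}n)$ persists for $O(\log\log n)$ steps, as long as $\rho\le1$. The following two cases maintain that condition.

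If $\rho>1/10$, then (5) gives either $\rho'\le4\tau\le1/10$ or

$$1-\rho'\ge1.1(1-\rho)-O(\log^{-3}n)\ge1.05(1-\rho).$$

So $\rho\le1/10$ after $O(\log\log n)$ steps.

If $\rho\le1/10$, use $\tau\le\rho^2+1/n$ to get

$$\rho'\le5(\rho^2+1/n)\le\max(6\rho^2,\ 30/n).$$

The quantity $6\rho\le0.6$ is thus at least squared at each step until $\rho\le30/n$. This takes $O(\log\log n)$ further steps, and the bound then persists. ∎

**Proof of Lemma 4.** The ranges of the $E_D$ are nested, so it suffices to treat $D=\lfloor\sqrt{\log n}\rfloor$. Let $\mathcal H=(H_0,\ldots,H_D)^\top$ be the vector of orthonormal Hermite polynomials, and put $\Gamma=n^{-1}\sum_i\mathcal H(Z_i)\mathcal H(Z_i)^\top$. By (F4) with $q=4$,

$$\mathbb E\|\Gamma-I_{D+1}\|_F^2\le(D+1)^29^D/n=o(1).$$

By (F4) with $q=8$, $\mathbb P(|H_l(Z_i)|>n^{1/5})\le7^{4D}n^{-8/5}$. With probability $1-o(1)$, therefore, $\Gamma\succeq I_{D+1}/2$ and $|H_l(Z_i)|\le n^{1/5}$ for all $l$ and $i$. On this event,

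$$(E_D)_{ii}=n^{-1}\mathcal H(Z_i)^\top\Gamma^{-1}\mathcal H(Z_i)\le2(D+1)n^{-3/5}\le n^{-1/2}.\qquad∎$$

### A.2 Proof of Theorem 1

Work on the event of Lemma 2. Let $c_t$ be the unit vector along $\Pi Q^\top h_t$, and put $b_t=c_t/c_{t,I}$.

*Reading an answer.* Let $h\in[0,1]^p$. With first coordinates set to zero, Taylor's formula gives

$$\tfrac2\eta\big(\hat F(\mathbf 1)-\hat F(\mathbf 1+\eta h)\big)=UQ^\top h+O(n\eta+\delta/\eta).$$

We also have $\hat P\hat F(\mathbf 1)=0$, $\|\hat P-P\|=O(\delta)$, $\|UQ^\top h\|\le n$ and $PU=PU\Pi$. Since $\eta=\sqrt\delta\le\gamma n^{-4}$,

$$-\tfrac2\eta\hat P\hat F(\mathbf 1+\eta h)=PU\,\Pi Q^\top h+O(\gamma n^{-3}).$$

Together with (3), this proves that

$$\|\Pi Q^\top h_t\|=\Omega(\gamma/n)\quad\Longrightarrow\quad\Big\|y_t-\frac{\Xi c_t}{\|\Xi c_t\|}\Big\|\le\frac{C\varepsilon}{\log n}.\tag{6}$$

*The first query.* The $i$-th entry of $Q^\top e_1$ is $(\gamma p/N^2)\big(Z_i^2+O(n^{-2}\log^2n)\big)$. With probability $1-o(1)$, the two largest $Z_i^2$ lie in $[\log n,3\log n]$ and $n^{-1}\sum_iZ_i^4\le4$.

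Given the second largest value, the largest is a $\chi_1^2$ variable conditioned to exceed it. The hazard rate of $\chi^2_1$ is bounded on $[1,\infty)$. The gap between the two is therefore at least $1/\log n$ with probability $1-o(1)$.

After centering, we get $c_{0,I}>0$, $\tau_0=O(\log^{-2}n)$ and $1-\rho_0=\Omega(\log^{-2}n)$. Also $\|\Pi Q^\top h_0\|=\Omega(\gamma)$, so (6) applies at $t=0$.

*The induction.* Suppose the conclusion of (6) holds at step $t$, and put $y=\Xi c_t/\|\Xi c_t\|$. By Cauchy–Schwarz, $py_j^2\le Cn\log n\le n^2$, so clipping would not affect $y$. Clipping is $1$-Lipschitz, and hence

$$\|n^2h_{t+1}-py^2\|_1\le p\|y_t^2-y^2\|_1\le Cp\varepsilon/\log n.$$

Both vectors vanish in the first coordinate. In the other coordinates, $u_{ij}^2\le C(\log n)/p$. So (4) gives, entrywise,

$$n^2\,\Pi Q^\top h_{t+1}=\kappa_t\big(\Pi c_t^2+O(\varepsilon)\big),\qquad \kappa_t=\kappa N^2/\|\Xi c_t\|^2=\Theta(1).$$

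Divide by $\kappa_tc_{t,I}^2$ and use $c_{t,I}^2=1/(n\tau_t)$. This yields $b_t^2-\tau_t\mathbf 1+O(n\varepsilon\tau_t)$. Since $n\varepsilon=o(1/\log n)$, this is the recursion of Lemma 3.

The proof of that lemma applies to the steps taken so far. It shows that the $I$-th entry of $\Pi Q^\top h_{t+1}$ is at least $\kappa_tc_{t,I}^2/(2n^2)=\Omega(n^{-3})$. As $\gamma\le n^{-2}$, the hypothesis of (6) holds at step $t+1$, with a constant independent of $t$.

*The output.* Lemma 3 gives $\|b_k-e_I\|=O(n^{-1/2})$. So $c_k$ is within $O(n^{-1/2})$ of $c^*=\Pi e_I/\|\Pi e_I\|$.

Put $\bar u=U\mathbf 1/n$ and $b=Ue_I-\bar u=U\Pi e_I$. By (6), and by (3) applied to $c^*$,

$$y_k=b/\|b\|+O(n^{-1/2}),\qquad \|b\|\ge1/2,\qquad \langle b,\bar u\rangle=O(\varepsilon).$$

The discarded coordinate satisfies $u_{I1}^2=O(n^{-2}\log n)$. Therefore $\|b\|^2=1-\|\bar u\|^2+O(\varepsilon)$. Since $\|\hat u-\bar u\|\le\delta$, the output is $\bar u+b+O(n^{-1/2})=u_I+O(n^{-1/2})$. ∎

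### A.3 Proof of Theorem 2

We answer each query with a combination of the $x_i$ whose weights are a polynomial in $Z_i$. Each query multiplies the degree by a constant.

Put $J=\lceil5A+10\rceil$ and $D_t=(2J)^t$. For the permitted number of queries, $D_t\le\sqrt{\log n}$. Let $\mathcal F_D$ be generated by the attacker's coins, all the $Z_i$, the matrix $\Xi E_D$ and the norms of the rows of $\Xi$. These $\sigma$-fields increase with $D$. Both $\sum_ix_i$ and $\sum_ix_i^2$ are $\mathcal F_0$-measurable.

*The conditional law.* Fix $D=D_t$, and put $\pi_i=(E_D)_{ii}$. Write $\xi_i=a_i+r_i$, with $a_i=\Xi E_De_i$.

Choose a polynomial basis that is orthonormal on the points $Z_i$. Expanding $E_D$ in this basis shows that $a_{ij}$ and $\pi_i$ are the values at $Z_i$ of polynomials of degrees at most $D$ and $2D$. Their coefficients are $\mathcal F_D$-measurable and do not depend on $i$.

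Given $\mathcal F_D$, rotation invariance makes the rows of $\Xi(I_n-E_D)$ independent and uniform on spheres of known radii in $\ker E_D$. For $j>1$, write the squared radius of row $j$ as $(n-D-1)\nu_j$. Then $r_{ij}$ has conditional mean zero, variance $\nu_j(1-\pi_i)$ and fourth moment at most $3\nu_j^2$.

Given only the $Z_i$, the variable $a_{ij}$ is $\mathcal N(0,\pi_i)$ and $(n-D-1)\nu_j$ is chi-square. Lemma 4 and union bounds show that, with probability $1-o(1)$, for all $i$, all $j>1$ and all $t$,

$$\pi_i\le n^{-1/2},\qquad |a_{ij}|\le Cn^{-1/4}\sqrt{\log n},\qquad \tfrac12\le\nu_j\le2,\qquad Z_i^2\le C\log n.\tag{7}$$

For each $t$, condition (7) is $\mathcal F_{D_t}$-measurable.

*The answers.* Suppose that the first $t$ answers are $\mathcal F_D$-measurable. Then so is the next query $w$. Put $N_w=\sum_{j>1}w_j(\mu_j^2+\nu_j)$. We have

$$\mathbb E\big[\langle w,x_i^2\rangle\mid\mathcal F_D\big]=N_w\big(1+G(Z_i)\big),$$

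where

$$N_wG(Z_i)=w_1\gamma pZ_i^2+\sum_{j>1}w_j\big(2\mu_ja_{ij}+a_{ij}^2-\nu_j\pi_i\big).$$

Thus $G$ is an $\mathcal F_D$-measurable polynomial of degree at most $2D$. Let $\mathcal T$ be the Taylor polynomial of degree $J$ of $(1+x)^{-1/2}$ at zero. We answer

$$\tilde F(w)=N_w^{-1/2}\sum_i\mathcal T(G(Z_i))\,x_i.$$

Its weight vector lies in the range of $E_{2JD}$, so the answer is $\mathcal F_{D_{t+1}}$-measurable. This defines the whole run by induction.

*The answers are accurate.* On (7), $N_w\ge\frac12\sum_{j>1}w_j\ge(p-1)/2$. Since $w_1\gamma\le1/n$, it follows that $|G(Z_i)|\le n^{-1/5}$ for large $n$. Moreover,

$$\operatorname{Var}\big(\langle w,x_i^2\rangle/N_w\mid\mathcal F_D\big)\le C\sum_{j>1}w_j^2/N_w^2\le Cn/p.$$

Apply Chebyshev's inequality and a union bound over clients and queries. With probability $1-o(1)$, for all of them,

$$\big|\langle w,x_i^2\rangle/N_w-1-G(Z_i)\big|\le n^2/\sqrt p\le n^{-A-2}.$$

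The Taylor remainder is at most $2n^{-(J+1)/5}\le2n^{-A-2}$. By Lemma 2, $\|x_i\|\le C\sqrt{N_w}$. Since $F(w)=\sum_ix_i\langle w,x_i^2\rangle^{-1/2}$,

$$\|\tilde F(w)-F(w)\|\le Cn^{-A-1}\le n^{-A}.$$

Define the oracle to return $\tilde F(w)$ when this is within $n^{-A}$ of $F(w)$, and $F(w)$ otherwise. It is a valid oracle, and it produces the run above with probability $1-o(1)$.

*The output misses every client.* In that run, the output $y$ is $\mathcal F_D$-measurable for some $D\le\sqrt{\log n}$. We may assume $\|y\|\le2$, since otherwise $y$ is far from every unit vector.

By (7), $|\langle y,a_i\rangle|=o(\sqrt p)$ for all $i$. The variable $\langle y,r_i\rangle$ has conditional mean zero and variance at most $8$. So $\max_i|\langle y,r_i\rangle|\le n=o(\sqrt p)$ with probability $1-o(1)$. Hence $\langle y,\xi_i\rangle=o(\sqrt p)$ for all $i$.

The estimates in the proof of Lemma 2 give $\|\xi_i\|=(1+o(1))\sqrt p$ and $\langle u_i,\xi_i\rangle\ge(1-o(1))\sqrt{p/2}$. Therefore

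$$\|y-u_i\|\ge\frac{\langle u_i-y,\xi_i\rangle}{\|\xi_i\|}\ge\frac1{\sqrt2}-o(1)>\frac12\qquad\text{for every }i.\qquad∎$$

### A.4 Proof of Theorem 3

Put $o_i=m_i'/\|m_i'\|$. Without its first coordinate, the normalized update of client $i$ is $o_i/\sqrt{1+K^2\varrho_i^2}$. The observed vector is therefore a positive multiple of

$$\sum_iW_io_i,\qquad W_i=\frac{Ks}{\sqrt{1+K^2\varrho_i^2}}\le\frac s{\varrho_i}.$$

By H4, $\mathbb P(W_i>x)\le1/x$. Fix $i$, and let $\mathcal B_i$ be the event that $W_l\le4n$ for all $l\ne i$ and $\|\sum_{l\ne i}W_lo_l\|\le H$.

The first requirement fails with probability at most $1/4$. For the second, consider the truncated sum $\sum_{l\ne i}W_lo_l1_{\{W_l\le4n\}}$.

- In general, its expected norm is at most $n(1+\log4n)=H/4$.
- In the symmetric case its terms are independent and centered. Its expected squared norm is then at most $n\int_0^{4n}2\,dx=8n^2<H^2/4$.

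In both cases, Markov's inequality gives $\mathbb P(\mathcal B_i)\ge1/2$.

Independently of $\mathcal B_i$, the event $\varrho_i\le s\omega/(2H)$ has probability at least $a\omega/(2H)$. On that event,

$$\frac1{W_i}\le\frac1{Ks}+\frac{\varrho_i}s\le\frac\omega H.$$

When both events occur, the other clients contribute a vector of norm at most $\omega W_i$. The sum is then within angle $\arcsin\omega$ of $o_i$.

These intersections are disjoint for different $i$, because $H/\omega>4n$. Their total probability is at least $na\omega/(4H)$, which gives both bounds. ∎
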